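\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\cqr}{\textnormal{CQR}}
\newcommand{\cqrr}{\textnormal{CQR-r}}
\newcommand{\cqrm}{\textnormal{CQR-m}}
\newcommand{\cqrh}{\textnormal{CQR-h}}
\newcommand{\orc}{\textnormal{oracle}}
\newcommand{\qlo}{\hat q_{\mathrm{lo}}}
\newcommand{\qmed}{\hat q_{\mathrm{med}}}
\newcommand{\qup}{\hat q_{\mathrm{up}}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{A sharp ordering of conformal quantile regression methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sesia and Cand\`es (2019) made two empirical observations about conformal quantile regression at level $1-\alpha$. The additive correction (CQR) gives narrower intervals than the multiplicative ones (CQR-r and CQR-m), and it helps to tune the black box to cover only a fraction $1-2\alpha$ of the data. We show that the level in the second observation is the exact boundary of the first. In a class of location-scale models that allows noisy black boxes, and for every calibration sample size, CQR has the smallest expected width whenever the black box covers between $1-2\alpha$ and $1-\alpha$ of the calibration points. This range cannot be enlarged by a single point at either end. A new score, which expands additively and contracts multiplicatively, is at least as narrow as all three methods if the coverage of the black box is at least $1-2\alpha+O(1/n)$. Outside location-scale models, under a condition on the tails only, CQR applied to the true $1-2\alpha$ quantile band exceeds the oracle width in large samples by at most the sharp factor $4/(1+2\sqrt2)\approx1.045$. The multiplicative methods admit no finite factor.
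\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

Suppose that we observe a sample of pairs $(X_i,Y_i)$ and want an interval $\hat C(X)$ that contains the real response of a new pair $(X,Y)$ with probability at least $1-\alpha$. Split conformal inference~\cite{vovk2005,lei2018} provides this guarantee for any conformity score, so the score can be chosen to make the interval short. The usual benchmark is
\begin{align*}
C^{\orc}_\alpha(X)=[q_{\alpha/2}(X),\,q_{1-\alpha/2}(X)],
\end{align*}
where $q_\tau(x)$ is the $\tau$-quantile of $Y$ given $X=x$. Conformal quantile regression estimates a band of this form with a black box and corrects it on held-out data. The correction can be a constant shift of the endpoints, as in the CQR method of Romano et al.~\cite{romano2019}. It can also be a dilation, as in the CQR-m method of Kivaranovic et al.~\cite{kivaranovic2019} and in the CQR-r method, suggested by Romano and studied in~\cite{sesia2019}.

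Sesia and Cand\`es~\cite{sesia2019} proved that all three methods converge to the oracle if the black box does. In their experiments, however, CQR was the narrowest on each of twelve data sets. These experiments also relied on a heuristic that lies outside their theorem: the black box was tuned to have empirical coverage $1-2\alpha$ rather than $1-\alpha$.

The first finding is surprising, because in a location-scale model a dilation recovers the oracle from a band of the wrong level, and a shift does not. The factor two in the heuristic looks arbitrary. We therefore ask: \emph{for which coverage levels of the black box is the additive correction guaranteed to be the narrowest, whatever the heteroscedasticity?} Under the assumptions below, the answer is the interval from $1-2\alpha$ to $1-\alpha$, and it holds exactly in finite samples.

\subsection{Conformal quantile regression}

We condition on the training data, so the black box consists of three fixed functions $\qlo<\qmed<\qup$. Its center, half-width and miscoverage are
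\begin{align*}
c=\frac{\qlo+\qup}{2},\qquad h=\frac{\qup-\qlo}{2},\qquad \beta=\P{|Y-c(X)|>h(X)}.
\end{align*}
We assume $\E{h(X)}<\infty$ and $0<\beta<1$. The three conformity scores of a point $(X,Y)$ are
\begin{gather*}
E^{\cqr}=|Y-c(X)|-h(X),\qquad E^{\cqrr}=\frac{E^{\cqr}}{2h(X)},\\
E^{\cqrm}=\max\left\{\frac{\qlo(X)-Y}{\qmed(X)-\qlo(X)},\,\frac{Y-\qup(X)}{\qup(X)-\qmed(X)}\right\}.
\end{gather*}
Our analysis suggests a fourth, hybrid score:
\begin{align}\label{eq:hybrid}
E^{\cqrh}=\begin{cases}E^{\cqr}&\text{if }E^{\cqr}>0,\\ E^{\cqrr}&\text{otherwise.}\end{cases}
\end{align}
Each score is positive exactly when $Y$ lies outside the black-box band. For a method $\psi$, let $C_t^\psi(x)$ be the set of responses with score at most $t$ at $x$. For CQR, CQR-r and CQR-m, its length is respectively
\begin{align}\label{eq:lengths}
2(h(x)+t)_+,\qquad 2h(x)(1+2t)_+,\qquad 2h(x)(1+t)_+ .
\end{align}

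Let $n$ be the number of calibration points, and assume $k=\lfloor\alpha(n+1)\rfloor\geq1$. The conformal band is $C^\psi_{\hat t}$, where $\hat t$ is the $k$-th largest calibration score. Under exchangeability it has marginal coverage at least $1-\alpha$ for every score~\cite{vovk2005,lei2018}, including~\eqref{eq:hybrid}. We write $\hat w^\psi$ for its length averaged over a new $X$. This quantity is random because it depends on the calibration data.

The comparison will depend on the observable count
\begin{align*}
N=\text{number of calibration points outside the black-box band}.
\end{align*}
The band is expanded if and only if $N\geq k$. Thus CQR-h returns the CQR interval if $N\geq k$ and the CQR-r interval otherwise.

We also need population versions of the widths. The upper quantile function of a random variable $T$ is $Q_T(a)=\min\{t:\P{T>t}\leq a\}$, for $0<a<1$. Let $w^\psi(a)$ be the mean length of $C^\psi_t(X)$ at $t=Q_{E^\psi}(a)$. This is the smallest mean length at which the family $C_t^\psi$ has miscoverage at most $a$. Let $w^{\orc}(a)$ be the mean length of $C^{\orc}_a(X)$.

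\section{Theoretical analysis}

We first rank the methods in finite samples and then compare them with the oracle. All proofs are in Appendix~\ref{sec:proofs}.

\subsection{Ordering in finite samples}

\begin{definition}[regular tail]
A random variable $Z$ has a regular tail if $S(z)=\P{Z>z}$ satisfies $S(0)>0$, $S$ is convex on $[0,\infty)$, and $1/S$ is convex on $\{z\geq0:S(z)>0\}$.
\end{definition}

Convexity of $S$ means that the density is nonincreasing on the positive half-line. Convexity of $1/S$ is the increasing odds rate property of reliability theory~\cite{lando2022}. It is weaker than log-concavity and allows tails as heavy as those of the Cauchy distribution.

\begin{assumption}[i.i.d.]\label{as:iid}
The calibration points and the test point are i.i.d.\ and independent of the training data.
\end{assumption}

\begin{assumption}[common scale]\label{as:scale}
There are random variables $\sigma>0$, $W>0$, $M$ and $\xi$ such that
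\begin{align*}
Y-c(X)=\sigma\xi,\qquad h(X)=\sigma W,\qquad \qmed(X)-c(X)=\sigma M.
\end{align*}
The variables $\sigma$ and $W$ are independent and have finite means. The variable $\xi$ is independent of $(\sigma,W,M)$ and has a density that is symmetric about zero and nonincreasing on $(0,\infty)$.
\end{assumption}

\begin{assumption}[tail]\label{as:tail}
The variable $Z=|\xi|-W$ has a regular tail.
\end{assumption}

The law of $\sigma$ is otherwise arbitrary. For examples, let $Y=\mu(X)+\sigma(X)\epsilon$, with $\epsilon$ symmetric and independent of $X$. Assumptions~\ref{as:scale} and~\ref{as:tail} hold in both of the following cases.
\begin{enumerate}[(A)]
\item The black box returns the true median and the true central band of any level $1-\beta$. The noise is log-concave, or Student's $t$ with at least one degree of freedom.
\item The noise is log-concave and the black box makes errors proportional to the local scale, so that $c=\mu+\sigma V$ and $h=\sigma W$. Here $V$ is symmetric, log-concave and independent of $(\sigma,W,M)$. The integrable factor $W$ is independent of $\sigma$ and has a log-concave distribution function, as a lognormal variable does. These errors need not be small.
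\end{enumerate}

\begin{theorem}\label{thm:order}
Under Assumptions~\ref{as:iid}--\ref{as:tail}, the following hold for every $n$.
\begin{enumerate}[(i)]
\item If $k\leq N\leq 2k-1$, then
\begin{align*}
\E{\hat w^{\cqr}\mid N}\leq\E{\hat w^{\cqrr}\mid N}\leq\E{\hat w^{\cqrm}\mid N}.
\end{align*}
\item If $N<k$, then $\E{\hat w^{\cqrr}\mid N}\leq\min\left\{\E{\hat w^{\cqr}\mid N},\E{\hat w^{\cqrm}\mid N}\right\}$.
\item For every $n$, $k$ and $\beta$, there is a model of type \textnormal{(A)} in which
\begin{align*}
\E{\hat w^{\cqr}\mid N}>\E{\hat w^{\cqrr}\mid N}=\E{\hat w^{\cqrm}\mid N}
\quad\text{for every }N\notin\{k,\ldots,2k-1\}.
\end{align*}
\end{enumerate}
\end{theorem}

Up to rounding, the condition in (i) says that the empirical coverage $1-N/n$ of the black box is between $1-2\alpha$ and $1-\alpha$. The factor two has a simple meaning. The CQR correction is the $k$-th largest of the $N$ distances by which the black box misses, so at $N=2k-1$ it is their \emph{median}. Multiplying these distances by independent scales of mean one increases their expected maximum. We prove that it cannot increase their expected median, or any smaller expected order statistic. Every larger order statistic can increase in expectation.

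Parts (i) and (ii) recommend expanding additively and contracting multiplicatively. This is what CQR-h does, and it leads to a guarantee that does not condition on $N$.

\begin{theorem}\label{thm:hybrid}
Under Assumptions~\ref{as:iid}--\ref{as:tail}, $\E{\hat w^{\cqrh}}\leq\E{\hat w^{\cqr}}$ for every $\beta$. If $n\geq2$ and $\beta\leq 2(k-1)/(n-1)$, then
\begin{align*}
\E{\hat w^{\cqrh}}\leq\min\left\{\E{\hat w^{\cqr}},\,\E{\hat w^{\cqrr}},\,\E{\hat w^{\cqrm}}\right\}.
\end{align*}
If $\beta>2k/(n+1)$, there is a model of type \textnormal{(A)} in which CQR-h and CQR both have strictly larger expected width than CQR-r and CQR-m.
\end{theorem}

Both thresholds in Theorem~\ref{thm:hybrid} equal $2\alpha+O(1/n)$.

The efficiency theorem in~\cite{sesia2019} does not distinguish between the scores. Later non-asymptotic results~\cite{lebars2025,yao2025,isaev2026} bound the distance of a given method from an oracle, and such bounds do not rank methods that share a black box. Closer to our approach are the exact formulas of Dhillon et al.~\cite{dhillon2024} for the expected size of a conformal set, and of Manokhin~\cite{manokhin2026} for the effect of conformalization on the expected interval score. Wang~\cite{wang2026} compares lengths under different divisions of $\alpha$ between the two tails. To our knowledge, no ordering of these three scores has been proved before, even asymptotically. The probabilistic step behind it, Lemma~\ref{lem:trim}, also appears to be new. Related comparisons of order statistics can be found in~\cite{bon2006,arab2024}.

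\subsection{Comparison with the oracle}

We call the black box \emph{exact} if $(\qlo,\qmed,\qup)=(q_{\beta/2},q_{1/2},q_{1-\beta/2})$. The next two theorems concern the population widths of an exact black box. These are also the limits of $\hat w^\psi$ for any black box that is consistent at level $1-\beta$ in the sense of~\cite{sesia2019}; see Lemma~\ref{lem:limit}.

\begin{theorem}\label{thm:oracle}
Let $Y=\mu(X)+\sigma(X)\epsilon$, where $\sigma(X)>0$ is integrable, $\epsilon$ is independent of $X$ and has a symmetric density, and $|\epsilon|$ has a regular tail. Write $z_a=Q_{|\epsilon|}(a)$ and $g(z)=-\frac{d}{dz}\P{|\epsilon|>z}$. For an exact black box with $\beta>\alpha$,
\begin{align*}
w^{\cqrr}(\alpha)=w^{\cqrm}(\alpha)=w^{\orc}(\alpha).
\end{align*}
The inequality $w^{\cqr}(\alpha)\leq w^{\orc}(\alpha)$ holds for every law of $\sigma(X)$ if and only if
\begin{align}\label{eq:critical}
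(z_\alpha-z_\beta)\,g(z_\alpha)\leq\alpha .
\end{align}
If $\beta\leq2\alpha$, then~\eqref{eq:critical} holds, and $w^{\cqr}(\alpha)<w^{\orc}(\alpha)$ unless $\sigma(X)$ is constant.
\end{theorem}

With the $1-2\alpha$ heuristic, the three methods are therefore not asymptotically equivalent, and CQR is strictly narrower than the oracle. The gain is paid for in conditional coverage. If $t>0$ is the limiting correction, CQR misses at $x$ with probability $\P{|\epsilon|>z_\beta+t/\sigma(x)}$, which rises toward $\beta$ as $\sigma(x)$ grows. It is well known that giving up conditional coverage can shorten intervals~\cite{leiwasserman2014,kiyani2024,min2026}. Theorem~\ref{thm:oracle} determines when a constant shift is certain to achieve this.

Unimodality alone would not suffice. Suppose that $S(z)=\P{|\epsilon|>z_\beta+z}$ is convex with a corner at $z=z_\alpha-z_\beta$, and let $\sigma=1\pm\eta$ with equal probabilities. Then $\E{S(z/\sigma)}=\alpha+\frac{z\eta}{2}\{S'(z+)-S'(z-)\}+o(\eta)$, so CQR is wider than the oracle for small $\eta$.

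We now drop the location-scale structure. The conditional distributions may be skewed, and their shape may depend on $x$.

\begin{theorem}\label{thm:robust}
Let the black box be exact. Suppose that, given $X=x$ for almost every $x$, the distribution of $Y$ is continuous and both $Y-\qup(x)$ and $\qlo(x)-Y$ have regular tails. If $\rho=\beta/a\in(1,4)$, then
\begin{align*}
w^{\cqr}(a)\leq K(\rho)\,w^{\orc}(a),\qquad K(\rho)=\frac{4}{(1+\sqrt\rho)(3-\sqrt\rho)} .
\end{align*}
The constant $K(\rho)$ cannot be improved. Over the same class of distributions, $w^{\cqrr}(a)/w^{\orc}(a)$ and $w^{\cqrm}(a)/w^{\orc}(a)$ are unbounded.
\end{theorem}

For $\beta=2\alpha$ and $a=\alpha$, the constant is $K(2)=4/(1+2\sqrt2)<1.045$. The theorem also applies to each finite calibration sample, with $a$ equal to the miscoverage that the resulting CQR band actually has.

Finally, the level $2\alpha$ is relevant even for a misspecified black box. Let
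\begin{align*}
\mathrm{IS}(\gamma)=2\,\E{h(X)}+\frac{2}{\gamma}\,\E{(E^{\cqr})_+}
\end{align*}
be its expected interval score~\cite{gneiting2007}. This is $2/\gamma$ times the sum of the pinball risks that one minimizes to fit the $\gamma/2$ and $1-\gamma/2$ quantiles.

\begin{proposition}\label{prop:pinball}
Suppose that Assumption~\ref{as:iid} holds and that each conditional density of $Y$ is unimodal, with a mode in the black-box band. Then $w^{\cqr}(\alpha)\leq\mathrm{IS}(2\alpha)$. If $k\geq2$, then also $\E{\hat w^{\cqr}}\leq\mathrm{IS}(2(k-1)/n)$.
\end{proposition}

Fitting a $1-2\alpha$ band thus minimizes an upper bound on the width of the $1-\alpha$ CQR band, over any class of bands containing the mode. The proposition is an application of the classical unimodal refinement of Markov's inequality~\cite{dharmadhikari1988}. No such bound holds for CQR-r or CQR-m, since the interval scores stay bounded in the last example in the proof of Theorem~\ref{thm:robust}.

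\section{Numerical comparison}

The following values are computed from closed-form expressions, with $\alpha=0.1$ and an exact black box.

\subsection{Location-scale models}

The left part of Table~\ref{tab} gives the largest $\beta$ satisfying~\eqref{eq:critical}. It is $2\alpha$ for uniform noise and $e\alpha$ for Laplace noise. The universal threshold is therefore not far from the threshold for familiar distributions.

To see the size of the gain, take $\beta=2\alpha$, standard Laplace noise, and $1/\sigma(X)\sim\mathrm{Gamma}(\nu,1)$ with $\nu>1$. A shift $t$ gives miscoverage $\beta(1+t)^{-\nu}$, and $\E{\sigma(X)}=1/(\nu-1)$. Hence
\begin{align}\label{eq:gain}
\frac{w^{\cqr}(\alpha)}{w^{\cqrr}(\alpha)}=\frac{\log5+(\nu-1)(2^{1/\nu}-1)}{\log 10}.
\end{align}
The right part of Table~\ref{tab} shows gains of $1\%$ to $12\%$. For comparison, the gains of CQR over CQR-r in~\cite[Table~2]{sesia2019} range from $0.6\%$ to $13\%$, although those data need not satisfy our assumptions.

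\begin{table}[!htb]
\centering
\begin{tabular}{|c|c|}
\hline
Noise & Largest $\beta$\\ \hline
uniform & 0.200\\ Gaussian & 0.246\\ logistic & 0.262\\ Laplace & 0.272\\ \hline
\end{tabular}
\qquad
\begin{tabular}{|c|c|c|}
\hline
$\nu$ & Coefficient of variation of $\sigma$ & Ratio~\eqref{eq:gain}\\ \hline
18 & 0.25 & 0.989\\ 6 & 0.5 & 0.965\\ 3 & 1 & 0.925\\ 2 & $\infty$ & 0.879\\ \hline
\end{tabular}
\caption{Left: largest miscoverage of the black box for which CQR is never wider than the oracle. Right: width of CQR relative to the common width of CQR-r, CQR-m and the oracle.}
\label{tab}
\end{table}

\subsection{Models with varying shape}

Let $\beta=2\alpha$, and suppose that every conditional distribution is symmetric and log-concave. The cumulative hazard of the absolute residual is then convex and vanishes at zero. The width of the black box is therefore at least $\log5/\log10$ times that of the oracle. By inequality~\eqref{eq:excess} below, CQR exceeds the oracle width by at most the fraction $(K(2)-1)\log2/\log10<1.4\%$.

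The multiplicative methods can do much worse in this class. Let $Y$ be standard Laplace on a set of covariates of probability $1-\pi$, and uniform on $[-\pi^{-2},\pi^{-2}]$ elsewhere. As $\pi\to0$, the first group determines the correction and the second determines the mean width. Relative to the oracle, the widths of CQR-r and CQR-m tend to $(8/9)\log10/\log5\approx1.27$, while that of CQR tends to $8/9$.

\section{Conclusion}

Normalized scores were introduced so that conformal intervals would follow the local noise level~\cite{papadopoulos2008,lei2018}, and in location-scale models they can deliver conditional coverage~\cite{dewolf2023}. Conformal quantile regression~\cite{romano2019} left this task to the black box. Its nominal level then became a tuning parameter, whose effect on width was documented empirically~\cite{romano2019,sesia2019,gupta2022}.

We have shown that the choice of the level and the choice of the score are linked. Under a common scale, a dilation is the better way to contract a band. A shift is the better way to expand it, provided that the expansion removes at most half of the misses. Beyond that point neither is always better. This supports using CQR-h with a black box that covers slightly more than $1-2\alpha$ when mean width is the goal. When conditional coverage matters more, the same analysis favors the multiplicative scores.

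Our ordering requires the relative errors of the black box to be independent of the noise level. It does not cover a black box that systematically underestimates the heteroscedasticity. Finding the right correction in that case remains open.

\appendix
\section{Proofs}\label{sec:proofs}

We use two elementary facts throughout. First, $Q_T(a)>t$ if and only if $\P{T>t}>a$. Second, if $S$ is the survival function of a regular tail and $\omega=\sup\{z:S(z)>0\}$, then $S$ is continuous on $[0,\infty)$ and strictly decreasing on $[0,\omega)$. It is also differentiable on $(0,\omega)$, because the two convexity conditions give opposite inequalities between its one-sided derivatives.

Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$, and let $U$ be the $k$-th smallest. The calibration scores have the same joint law as the variables $Q_{E^\psi}(U_i)$. For each method $\psi$, it follows that
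\begin{align}\label{eq:coupling}
(N,\hat w^\psi)\overset{d}{=}\left(\#\{i:U_i<\beta\},\,w^\psi(U)\right).
\end{align}
This is the standard representation behind the beta law for conformal coverage~\cite{vovk2012}. Expectations of nonnegative variables are allowed to be infinite.

\subsection{Trimmed means under random scaling}

In the next two lemmas, $Z$ has a regular tail with survival function $S$ and $S(0)=\beta<1$, and $\sigma>0$ is independent of $Z$ with $\E{\sigma}=1$. We write $Q$ and $\tilde Q$ for the upper quantile functions of $Z_+$ and $\sigma Z_+$. The survival function of $\sigma Z_+$ is $\tilde S(z)=\E{S(z/\sigma)}$, for $z\geq0$.

\begin{lemma}\label{lem:trim}
If $0\leq a<b\leq1$ and $a+b\geq\beta$, then $\int_a^b\tilde Q(u)\,du\leq\int_a^bQ(u)\,du$.
\end{lemma}

\begin{proof}
Both quantile functions vanish on $[\beta,1)$, so we may assume $b\leq\beta$. By monotone convergence, we may also assume $a>0$. Put $x=Q(a)$ and $y=Q(b)$. Then $0\leq y<x<\omega$, $S(x)=a$ and $S(y)=b$. Define
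\begin{align*}
D(v)=xS(xv)-yS(yv),\qquad v>0.
\end{align*}

\emph{Step 1: $D(1)=ax-by\geq0$.} Convexity of $S$ gives $b\leq\beta-(y/x)(\beta-a)$. Moreover, $a(\beta-a)-b(\beta-b)=(b-a)(a+b-\beta)\geq0$. Therefore
\begin{align*}
\frac yx\leq\frac{\beta-b}{\beta-a}\leq\frac ab .
\end{align*}

\emph{Step 2: $D(v)\geq D(1)$ for $v\leq1$, and $D(v)\leq D(1)$ for $v\geq1$.} This is clear if $y=0$, so let $y>0$. For $v\geq\omega/x$ we have $D(v)\leq0\leq D(1)$. For $v<\omega/x$, write
\begin{align*}
D(v)=xy\,S(xv)S(yv)\,R(v),\qquad R(v)=\frac1{yS(yv)}-\frac1{xS(xv)} .
\end{align*}
The factor multiplying $R$ is positive and nonincreasing. The function $R$ is also nonincreasing, since $R'(v)=(1/S)'(yv)-(1/S)'(xv)\leq0$. Thus $D$ is nonincreasing on the initial interval where $R\geq0$, and negative afterwards. By Step~1, that interval contains $v=1$.

\emph{Step 3: a linear bound.} Let $J(s)=\int_y^xS(z/s)\,dz$ and $I=\int_a^bQ(u)\,du$. By Fubini's theorem,
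\begin{align*}
I=\int_0^x\left(\min\{S(z),b\}-a\right)dz=J(1)-D(1).
\end{align*}
A change of variables and Step~2 give, for every $s>0$,
\begin{align}\label{eq:linear}
J(s)=s\int_0^{1/s}D(v)\,dv\leq s\left\{J(1)+\left(\frac1s-1\right)D(1)\right\}=sI+D(1).
\end{align}

\emph{Step 4: averaging over the scale.} We bound the quantile integral by inserting a suboptimal threshold, as in the variational formula of~\cite{rockafellar2000}. Let $\lambda=\tilde Q(a)/x$, which is positive because $a<\beta$. Then
\begin{align*}
\int_a^b\tilde Q(u)\,du
&=\int_0^{\lambda x}\left(\min\{\tilde S(z),b\}-a\right)dz
\leq\lambda yb-\lambda xa+\int_{\lambda y}^{\lambda x}\tilde S(z)\,dz\\
&=-\lambda D(1)+\lambda\,\E{J(\sigma/\lambda)}\leq\E{\sigma}I=I,
\end{align*}
where the last inequality is~\eqref{eq:linear}.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $\varphi$ be a probability density on $(0,1)$ whose superlevel sets are intervals. If $\varphi(\beta-u)\geq\varphi(u)$ for $0<u<\beta/2$, then $\int\tilde Q\varphi\leq\int Q\varphi$.
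\end{lemma}

\begin{proof}
Let $a<b$ be the endpoints of a nondegenerate interval $\{\varphi>\tau\}$. If $a\geq\beta/2$, then $a+b\geq\beta$. Otherwise the interval contains $\beta-u$ for every $u$ slightly larger than $a$, so again $a+b\geq\beta$. Apply Lemma~\ref{lem:trim} and integrate over $\tau>0$.
\end{proof}

\subsection{Ordering in finite samples}

Under Assumption~\ref{as:scale}, we may rescale $(\sigma,W,M,\xi)$ by constants so that $\E{\sigma}=1$. We have $E^{\cqr}=\sigma Z$, with $Z=|\xi|-W$ independent of $\sigma$, and we keep the notation $Q$ and $\tilde Q$. The function $G(r)=\P{|\xi|>r}$ is convex on $[0,\infty)$, and $G(0)=1$.

\begin{lemma}\label{lem:pop}
Under Assumption~\ref{as:scale}, with $\E\sigma=1$, the following hold.
\begin{enumerate}[(a)]
\item For every $a$, $w^{\cqrr}(a)\leq w^{\cqrm}(a)$, with equality if $M=0$.
\item For $a<\beta$, $w^{\cqr}(a)=2\E W+2\tilde Q(a)$ and $w^{\cqrr}(a)\geq2\E W+2Q(a)$. The latter is an equality if $W$ is constant.
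\item For $a\geq\beta$, $w^{\cqrr}(a)\leq w^{\cqr}(a)$. This is strict if $a>\beta$, $W$ is constant and $\sigma$ is not.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $t\geq-1$, the intervals $C^{\cqrm}_t(X)$ and $C^{\cqrr}_{t/2}(X)$ have the same length, and the second is centered at $c(X)$. They coincide if $M=0$. Given $(\sigma,W,M)$, the residual $Y-c(X)$ has a symmetric unimodal density, so the centered interval has at least as much probability.

(b) The formula for CQR follows from~\eqref{eq:lengths}. The CQR-r band has half-width $\lambda h$ for some $\lambda>1$ with $\E{G(\lambda W)}\leq a$, and its mean width is $2\lambda\E W$. Convexity of $G$ and Jensen's inequality give
\begin{align*}
\E{G\big(W+(\lambda-1)\E W\big)}
\leq\frac1\lambda\,\E{G(\lambda W)}+\left(1-\frac1\lambda\right)G(\lambda\E W)
\leq\E{G(\lambda W)}\leq a .
\end{align*}
The left side is $\P{Z>(\lambda-1)\E W}$, so $Q(a)\leq(\lambda-1)\E W$. If $W$ is constant, then $E^{\cqrr}=Z/(2W)$ and equality holds.

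(c) Now the CQR threshold is some $t\leq0$, and the half-width is $\sigma H$ with $H=(W+t/\sigma)_+$. Put $f(v)=\E{(v+t/\sigma)_+}$ for $v>0$. Given $W$, the variable $H$ is a nondecreasing function of $\sigma$. Chebyshev's association inequality and Jensen's inequality, both applied conditionally on $W$, give
\begin{align}\label{eq:contract}
w^{\cqr}(a)=2\,\E{\sigma H}\geq2\,\E{f(W)},\qquad \E{G(f(W))}\leq\E{G(H)}\leq a .
\end{align}
Let $\lambda=\E{f(W)}/\E W$, which is positive because $a<G(0)$. The ratio $f(v)/v$ is continuous and nondecreasing, and $\lambda$ is a weighted average of it. Hence $f(v_0)=\lambda v_0$ for some $v_0>0$, and $(f(v)-\lambda v)(v-v_0)\geq0$ for all $v>0$. With $G'$ denoting the right derivative,
\begin{align*}
G(f(v))-G(\lambda v)\geq G'(\lambda v)\{f(v)-\lambda v\}\geq G'(\lambda v_0)\{f(v)-\lambda v\}.
\end{align*}
Setting $v=W$ and taking expectations yields $\E{G(\lambda W)}\leq\E{G(f(W))}\leq a$. The CQR-r band of half-width $\lambda h$ therefore has miscoverage at most $a$, and $w^{\cqrr}(a)\leq2\lambda\E W\leq w^{\cqr}(a)$.

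If $a>\beta$, then $t<0$ because $\sigma Z$ has no atoms. If also $W$ is constant, then $H$ is strictly increasing in $\sigma$ wherever it is positive, and it is not almost surely zero. For nonconstant $\sigma$, the first inequality in~\eqref{eq:contract} is then strict.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
We use the representation~\eqref{eq:coupling}. By Lemma~\ref{lem:pop}(a), CQR-r has conditional expected width at most that of CQR-m for every $N$.

(i) Given $N\geq k$, the variable $U$ is the $k$-th smallest of $N$ uniform variables on $(0,\beta)$. Its density $\varphi(u)\propto u^{k-1}(\beta-u)^{N-k}$ on $(0,\beta)$ is log-concave. If $N\leq2k-1$, then
\begin{align*}
\frac{\varphi(\beta-u)}{\varphi(u)}=\left(\frac{\beta-u}{u}\right)^{2k-1-N}\geq1,\qquad 0<u<\beta/2 .
\end{align*}
Lemmas~\ref{lem:weights} and~\ref{lem:pop}(b) now give
\begin{align*}
\E{\hat w^{\cqr}\mid N}=2\E W+2\int\tilde Q\varphi\leq2\E W+2\int Q\varphi\leq\E{\hat w^{\cqrr}\mid N}.
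\end{align*}

(ii) If $N<k$, then $U>\beta$ almost surely, and Lemma~\ref{lem:pop}(c) applies.

(iii) Let $\xi$ be uniform on $[-1,1]$, $W=1-\beta$ and $M=0$, so that $S(z)=(\beta-z)_+$. Let $\sigma=\eta$ with probability $\eta$, and $\sigma=1+\eta$ otherwise. Then $\E\sigma=1$ and all widths are bounded. For $N<k$, the claim follows from the strict case of Lemma~\ref{lem:pop}(c).

Since $\tilde S(z)\geq(1-\eta)\{\beta-z/(1+\eta)\}$, we have $\tilde Q(u)\geq(1+\eta)\{\beta-u/(1-\eta)\}$. Also $Q(u)=\beta-u$ for $u<\beta$. By Lemma~\ref{lem:pop}(b),
\begin{align}\label{eq:counter}
w^{\cqr}(u)-w^{\cqrr}(u)\geq2\eta\left(\beta-\frac{2u}{1-\eta}\right),\qquad u<\beta .
\end{align}
For $N\geq2k$ we have $\E{U\mid N}=\beta k/(N+1)\leq\beta k/(2k+1)$. The right side of~\eqref{eq:counter}, evaluated at $U$, thus has positive conditional mean whenever $0<\eta<1/(2k+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hybrid}]
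The width $w^{\cqrh}(a)$ equals $w^{\cqr}(a)$ for $a<\beta$ and $w^{\cqrr}(a)$ for $a\geq\beta$. The first claim follows from Lemma~\ref{lem:pop}(c).

For the second, parts (a) and (b) of Lemma~\ref{lem:pop} reduce the problem to showing $\int\tilde Q\varphi\leq\int Q\varphi$, where $\varphi(u)\propto u^{k-1}(1-u)^{n-k}$ is the unconditional density of $U$. Put $p=\beta/2$. The hypothesis is equivalent to $(k-1)/p\geq(n-k)/(1-p)$, and $p<1-p$. For $0\leq v<p$, it follows that
\begin{align*}
\frac12\,\frac{d}{dv}\log\frac{\varphi(p+v)}{\varphi(p-v)}
=\frac{(k-1)/p}{1-v^2/p^2}-\frac{(n-k)/(1-p)}{1-v^2/(1-p)^2}\geq0 .
\end{align*}
Hence $\varphi(p+v)\geq\varphi(p-v)$, and Lemma~\ref{lem:weights} applies.

For the last claim, use the model in~\eqref{eq:counter}. The right side of~\eqref{eq:counter} is negative for $u\geq\beta$, where $w^{\cqrh}=w^{\cqrr}$. It is therefore a lower bound for $w^{\cqrh}(u)-w^{\cqrr}(u)$ for all $u$. Since $\E U=k/(n+1)$,
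\begin{align*}
\E{\hat w^{\cqrh}}-\E{\hat w^{\cqrr}}\geq2\eta\left(\beta-\frac{2k}{(n+1)(1-\eta)}\right),
\end{align*}
which is positive for small $\eta$. In this model CQR-m coincides with CQR-r.
\end{proof}

\begin{proof}[Verification of cases \textnormal{(A)} and \textnormal{(B)}]
Take $\xi=\epsilon-V$, with $V=0$ and $W$ constant in case (A). By Pr\'ekopa's theorem~\cite{prekopa1973}, integrating a log-concave function over some of its variables gives a log-concave function. If $\epsilon$ is log-concave, then $\xi$ is therefore symmetric and log-concave. So Assumption~\ref{as:scale} holds in all cases, and $S(z)=\E{G(W+z)}$ is convex for $z\geq0$.

Let $g$ be the density of $|\xi|$. In the log-concave cases, $S(z)=\int_0^\infty g(r)\,\P{W\leq r-z}dr$ is log-concave by the same theorem, so $1/S$ is convex.

For Student's $t$ with $\nu\geq1$ degrees of freedom, we must show $(1/G)''\geq0$, that is, $-g'G\leq2g^2$. Here $-g'(r)/g(r)=(\nu+1)r/(\nu+r^2)$. The function $g(r)(\nu+r^2)/(\nu r)$ vanishes at infinity and has derivative $-g(r)(1+r^{-2})$, so it is at least $G(r)$. Thus $-g'G\leq g^2(\nu+1)/\nu\leq2g^2$.
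\end{proof}

\subsection{Comparison with the oracle}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Dilating the black box by $z_\alpha/z_\beta$ gives the oracle, which proves the first claim. Normalize $\E\sigma=1$, and put $S(t)=\P{|\epsilon|>z_\beta+t}$ and $z=z_\alpha-z_\beta$. Then $w^{\cqr}(\alpha)\leq w^{\orc}(\alpha)$ if and only if $\E{S(z/\sigma)}\leq\alpha$. By continuity, a strict inequality in the second statement implies a strict inequality in the first.

Let $\kappa=zg(z_\alpha)/\alpha>0$, so that~\eqref{eq:critical} reads $\kappa\leq1$. In that case, the tangent to $1/S$ at $z$ and the inequality between harmonic and arithmetic means give
\begin{align}\label{eq:tangent}
S(z/s)\leq\frac{\alpha}{1-\kappa+\kappa/s}\leq\alpha(1-\kappa+\kappa s),\qquad s>0 .
\end{align}
Hence $\E{S(z/\sigma)}\leq\alpha$. If instead $\kappa>1$, let $\sigma=\eta$ with probability $\eta$, and $\sigma=1+\eta$ otherwise. For small $\eta$,
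\begin{align*}
\E{S(z/\sigma)}\geq(1-\eta)\,S\!\left(\frac z{1+\eta}\right)=\alpha+\eta\alpha(\kappa-1)+o(\eta)>\alpha .
\end{align*}

Convexity of $S$ gives $\kappa\leq(\beta-\alpha)/\alpha$, so $\kappa\leq1$ if $\beta\leq2\alpha$. Suppose in addition that $\sigma$ is not constant, so that $\P{\sigma>1}>0$. It suffices to show that the outer inequality in~\eqref{eq:tangent} is strict for $s>1$. This is clear if $\kappa<1$. If $\kappa=1$, then $\beta=2\alpha$, and convexity gives $S(z/s)\leq\alpha(2-1/s)<\alpha s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
\emph{Upper bound.} Draw $X$ and choose one of the two tails with a fair coin. Let $S$ be twice the conditional survival function of the chosen variable, $Y-\qup(X)$ or $\qlo(X)-Y$. Then $S(0)=\beta$, and we define $\Delta>0$ by $S(\Delta)=a$. The miscoverage of CQR at a threshold $t>0$ is $\E{S(t)}$. With $w_0=2\E{h(X)}$, we also have $w^{\orc}(a)=w_0+2\E\Delta$, which we may assume is finite.

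Put $r=\sqrt\rho$, $d=\rho-1$ and $s=\Delta/t$. Convexity of $S$ for $t\leq\Delta$, and of $1/S$ for $t\geq\Delta$, gives
\begin{align*}
\frac{S(t)}{a}\leq
\begin{cases}
\rho-d/s&\text{if }s\geq1,\\
\rho-\rho d/(s+d)&\text{if }s\leq1.
\end{cases}
\end{align*}
Let $\theta=4(r-1)/(r+1)$, so that $\sqrt{d\theta}=2(r-1)$. By the inequality between arithmetic and geometric means,
\begin{align*}
\rho-\frac ds&\leq\rho-2\sqrt{d\theta}+\theta s=(2-r)^2+\theta s,\\
\rho-\frac{\rho d}{s+d}&\leq\rho-2\sqrt{\rho d\theta}+\theta(s+d)=(2-r)^2+\theta s .
\end{align*}
Thus $\E{S(t)}\leq a\{(2-r)^2+\theta\,\E\Delta/t\}$. Since $1-(2-r)^2=(r-1)(3-r)$, this bound equals $a$ at $t=K(\rho)\E\Delta$. We conclude that
\begin{align}\label{eq:excess}
w^{\cqr}(a)-w_0\leq K(\rho)\left\{w^{\orc}(a)-w_0\right\},
\end{align}
and the stated bound follows because $K(\rho)\geq1$.

\emph{Sharpness.} Put $s_1=(r+1)(2-r)/2$ and $s_2=(r+1)/2$. Let $X$ be uniform on $\{1,2\}$. Given $X$, let $Y$ be symmetric, with mass $1-\beta$ spread uniformly over $[-\delta,\delta]$, and for $z\geq0$ let
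\begin{align*}
\P{|Y|>\delta+z\mid X=1}=\frac{\beta}{1+zd/s_1},\qquad
\P{|Y|>\delta+z\mid X=2}=a\left(\rho-\frac{zd}{s_2}\right)_+ .
\end{align*}
These tails are regular, and $\Delta=s_X$. At $z=1$ the two probabilities are $ar(2-r)$ and $a(r^2-2r+2)$, whose average is $a$. Hence $w^{\cqr}(a)=2\delta+2$, whereas $w^{\orc}(a)=2\delta+s_1+s_2=2\delta+2/K(\rho)$. Let $\delta\to0$.

\emph{The multiplicative scores.} Fix $\pi>0$ with $(1-\pi)\beta>a$. Let $h(X)=1$ with probability $\pi$, and $h(X)=\delta<1$ otherwise. Given $X$, let $Y$ be symmetric and continuous, with $\P{|Y|>h(X)+z\mid X}=\beta(1-z)_+$ for $z\geq0$. The oracle width is at most $4$. CQR-r and CQR-m coincide and have half-width $\lambda h$, where $\lambda>1$ must satisfy
\begin{align*}
(1-\pi)\beta\{1-(\lambda-1)\delta\}\leq a .
\end{align*}
Therefore $\lambda\to\infty$ as $\delta\to0$, and their mean width is at least $2\pi\lambda$.
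\end{proof}

\begin{lemma}\label{lem:limit}
Consider the setting of Theorem~\ref{thm:oracle} or~\ref{thm:robust}, with Assumption~\ref{as:iid} and $\alpha<\beta$. Suppose that the estimated quantile functions used by method $\psi$ converge to those of the exact black box in $L^1(P_X)$, in probability, as the training sample grows. If also $n\to\infty$, then $\hat w^\psi$ converges in probability to the width $w^\psi(\alpha)$ of the exact black box.
\end{lemma}

\begin{proof}
Let $T$ and $\hat T$ be the exact and estimated scores of a new point. The limiting denominators are positive, so $\hat T-T\to0$ in probability. The survival function of $T$ is convex on $[0,\infty)$ and equals $\beta>\alpha$ at zero. It therefore crosses the level $\alpha$ strictly at $t^*=Q_T(\alpha)>0$.

Fix $\delta>0$. There is then an $\eta>0$ such that, with probability tending to one, the conditional probabilities of $\hat T>t^*-\delta$ and $\hat T>t^*+\delta$ given the training data are respectively above $\alpha+\eta$ and below $\alpha-\eta$. Since $k/n\to\alpha$, Chebyshev's inequality for the calibration sample gives $\hat t\to t^*$ in probability. The claim follows from~\eqref{eq:lengths} and the $L^1$ convergence of the half-width.
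\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pinball}]
The function $S(t)=\P{E^{\cqr}>t}$ is convex on $[0,\infty)$, being an average of sums of two convex conditional tails. If $z=Q_{E^{\cqr}}(a)>0$, Jensen's inequality gives
\begin{align*}
\E{(E^{\cqr})_+}\geq\int_0^{2z}S(t)\,dt\geq2zS(z)=2za .
\end{align*}
Hence $w^{\cqr}(a)\leq2\E{h(X)}+\E{(E^{\cqr})_+}/a=\mathrm{IS}(2a)$, and this bound is trivial if $z\leq0$. The second claim follows from~\eqref{eq:coupling} and $\E{1/U}=n/(k-1)$.
\end{proof}

\end{document}
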